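# The Limits of Data Enrichment: Minimax Rates for the Common Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data sharing model, $G$ linear regressions with $m$ samples each have coefficients $\beta_0+\beta_g$, and every parameter obeys a convex constraint. Asiaee, Oymak, Coombes and Banerjee bounded the estimation error under an incoherence condition on the error cones. We determine how far their bound for the common parameter $\beta_0$ can be improved. Suppose that the common cone has statistical dimension at most $k_0$, the individual cones have statistical dimension at most $k$, and all groups are incoherent. Then the worst-case minimax error is of order
$$\sqrt{\frac{k_0}{mG}}+\frac{k^2}{\sqrt m\,(k+\log G)^{3/2}}.$$
In particular, $e^k$ groups can be no better than one. When only an unknown fraction $\rho$ of the groups is incoherent and $k_0\le k$, the numerator $k^2$ becomes $(k+\log(1/\rho))^2$, up to a factor $O((\log\log G)^2)$. The lower bound uses a symmetric polytope built by moment matching. The upper bound uses a Gaussian doubling inequality in which the statistical dimension replaces the ambient dimension.

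## I. Introduction

Data from related sub-populations are often pooled in order to learn what the sub-populations have in common. The *data sharing* (DS), or data enrichment, model [1]–[4] describes this situation by
$$y_g=X_g(\beta_0^*+\beta_g^*)+w_g,\qquad g=1,\dots,G. \tag{1}$$
Here $\beta_0^*\in\mathbb R^p$ is the common parameter and $\beta_g^*\in\mathbb R^p$ is the individual parameter of group $g$. The dimension $p$ may far exceed the total sample size $n$.

Asiaee et al. [1] allow each parameter to be structured by an arbitrary convex function $f_g$. They study least squares subject to $f_g(\beta_g)\le f_g(\beta_g^*)$, under a geometric condition named DASHIN. They conclude that the common parameter profits from all pooled samples, with an error that decays like $1/\sqrt n$. However, their bound carries a prefactor $\gamma$, which equals $G$ for groups of equal size, so it gets worse as groups are added.

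One may hope that a finer analysis or a better estimator removes $\gamma$. We show that this is impossible, and we find the best prefactor.

### A. Related Work

DASHIN weakens the coherence conditions used for a single superposition model [5]. Later minimax results for multi-task problems treat particular kinds of heterogeneity, such as sparse deviations [6], [7] or small deviations with outlying tasks [8]. We know of no minimax rate for the general convex setting of [1]. That a growing number of nuisance parameters can spoil the estimation of a shared one goes back to Neyman and Scott [9].

The closest work in technique is by Carpentier, Delattre, Roquain and Verzelen [10]. They estimate the smallest of $G$ scalar Gaussian means when a fraction $\rho\le1/2$ of the means attain it. They obtain the rate $\log^2(1/\rho)/\log^{3/2}G$ by moment matching and Chebyshev polynomials. The exponent $3/2$ and the use of polynomials to locate the edge of a support come from that paper, and Section III-A.3 adapts its lower bound. In their problem $\rho=1$ gives the parametric rate. In ours the rate stays logarithmic at $\rho=1$, and the main task is to find its dependence on the cones, for arbitrary convex sets in arbitrary dimension.

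Moment matching is a standard source of lower bounds [11]. It was applied to separated point sets in [12], [13], and Qiao et al. [13] found the critical separation for learning Gaussian mixtures in low dimension, up to doubly logarithmic factors. A curved convex boundary can absorb a perturbation whose height is the square of its wavelength, as used by Brunel, Klusowski and Yang [14]. Our polytope combines these two ideas.

Our estimator starts from a variant of the Dantzig selector [15] and ends with a tournament of tests in the manner of Birgé [16]. Lemma 7 is modelled on the Li–Yau inequality [17].

### B. Notation and Preliminaries

Each group has $m$ samples, so $n=mG$. All entries of $X_g\in\mathbb R^{m\times p}$ and $w_g\in\mathbb R^m$ are independent $N(0,1)$ variables. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\Pi$ for Euclidean projection and $\Gamma$ for standard Gaussian measure. Constants $c,C$ are absolute, and $C_\lambda$ depends only on $\lambda$. They may change from line to line.

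For a closed convex set $\mathcal K\ni x$, let $T_{\mathcal K}(x)$ be the closed cone generated by $\mathcal K-x$. For $z\sim\Gamma$, the Gaussian width of a set is $\omega(\mathcal S)=\mathbb E\sup_{u\in\mathcal S}\langle z,u\rangle$. The *statistical dimension* of a closed convex cone is $\operatorname{sd}(\mathcal C)=\mathbb E\|\Pi_{\mathcal C}z\|^2$. It is within 1 of the squared width of the spherical cap of $\mathcal C$ [18], which is the measure used in [1].

We use the following facts. See [18] for (P1) and [19] for (P2)–(P4).

- **(P1)** For a closed convex cone $\mathcal C$ with polar $\mathcal C^\circ$, the decomposition $z=\Pi_{\mathcal C}z+\Pi_{\mathcal C^\circ}z$ is orthogonal, and $\|\Pi_{\mathcal C}z\|=\sup_{u\in\mathcal C\cap\mathbb B}\langle z,u\rangle$.
- **(P2)** A 1-Lipschitz function of $z\sim\Gamma$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
- **(P3)** Let $X$ be a standard Gaussian $m\times p$ matrix and $0\in\mathcal S\subset2\mathbb B$. With probability at least $1-2e^{-s^2}$, we have $\big|\|Xu\|-\sqrt m\|u\|\big|\le C(\omega(\mathcal S)+s)$ for all $u\in\mathcal S$.
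- **(P4)** A bounded set $\mathcal S$ has an $\epsilon$-net of size at most $\exp(C\omega(\mathcal S)^2/\epsilon^2)$.
- **(P5)** (Hargé [20].) Let $\mathcal A$ be convex with $\Gamma(\mathcal A)>0$, and let $\bar z=\mathbb E[z\mid z\in\mathcal A]$. Every convex $\varphi$ satisfies $\mathbb E[\varphi(z-\bar z)\mid z\in\mathcal A]\le\mathbb E\varphi(z)$.

### C. Our Contributions

- We construct an instance in which every group is incoherent and the common parameter is a scalar, yet no estimator gains more than a constant factor from $e^k$ groups.
- We give an estimator that matches the lower bound for all convex structures and all $G$ when every group is incoherent.
- We show that, for $k_0\le k$, the optimal error depends only logarithmically on the fraction of incoherent groups. The bound of [1] depends on it polynomially.
- We prove that $\Gamma(s\mathcal A)\le s^{\operatorname{sd}(\mathcal C)}\Gamma(\mathcal A)$ for $s\ge1$ whenever $\mathcal A+\mathcal C^\circ\subset\mathcal A$.

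Section II states the rate and Section III proves the lower bound. Section IV develops the geometric tools, and Section V uses them to build the estimator.

## II. The Minimax Rate

Let $\mathcal K_0,\dots,\mathcal K_G\subset\mathbb R^p$ be known closed convex sets with $\beta_g^*\in\mathcal K_g$. In [1] these are the sets $\{f_g\le f_g(\beta_g^*)\}$, and every closed convex set has this form with $f_g=\operatorname{dist}(\cdot,\mathcal K_g)$. The error cones are $\mathcal C_g=T_{\mathcal K_g}(\beta_g^*)$.

**Definition 1** (DASHIN [1]). The condition holds with constants $(\lambda,\rho)$ if some set $\mathcal I$ of at least $\rho G$ groups satisfies
$$\|\delta_0+\delta_g\|\ge\lambda(\|\delta_0\|+\|\delta_g\|)\qquad\text{for all }g\in\mathcal I,\ \delta_0\in\mathcal C_0,\ \delta_g\in\mathcal C_g.$$
We call the groups in $\mathcal I$ *incoherent*.

**Definition 2.** Let $\Theta$ be the set of $\beta^*\in\prod_g\mathcal K_g$ that satisfy DASHIN, $\operatorname{sd}(\mathcal C_0)\le k_0$, and $\operatorname{sd}(\mathcal C_g)\le k$ for $g\ge1$. The *minimax error* is
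$$\mathcal R=\sup_{p,\mathcal K_0,\dots,\mathcal K_G}\inf\Big\{r\ge0:\ \exists\,\hat\beta_0\ \ \forall\beta^*\in\Theta,\ \ \mathbb P(\|\hat\beta_0-\beta_0^*\|>r)\le\tfrac14\Big\}.$$
The estimator may use the sets $\mathcal K_g$ and the numbers $k_0,k,\lambda,\rho$. It does not know $\mathcal I$.

Thus $\mathcal R$ is the best guarantee available in terms of the quantities used in [1]. Throughout, $k\ge3$ and $k_0\ge1$ are integers, $0<\lambda\le1/3$ and $1/G\le\rho\le1$. Put
$$L=k+\log G,\qquad \bar k=\begin{cases}k,&\rho=1,\\ k\log(eL/k)+\log(1/\rho),&\rho<1.\end{cases}$$

**Theorem 1.** *If $m\ge C_\lambda L$ and $\rho n\ge C_\lambda k_0$, then*
$$c\left(\sqrt{\frac{k_0}{n}}+\frac{(k+\log(1/\rho))^2}{\sqrt m\,L^{3/2}}\right)\le\mathcal R\le C_\lambda\left(\sqrt{\frac{k_0}{\rho n}}+\frac{\bar k^2}{\sqrt m\,L^{3/2}}\right). \tag{2}$$

The two inequalities are Theorems 4 and 8 below. The error bound of [1, Thm. 6] also requires $m\gtrsim k+\log G$. For $k_0\le k$ and fixed $\lambda$, it reads
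$$\|\hat\beta_0-\beta_0^*\|\lesssim\rho^{-2}\gamma\sqrt{L/n},\qquad\gamma=G. \tag{3}$$

**Corollary 2.** *For $\rho=1$ and fixed $\lambda$,*
$$\mathcal R\asymp\sqrt{\frac{k_0}{n}}+\frac{k^2}{\sqrt m\,(k+\log G)^{3/2}}.$$
*Hence the smallest prefactor that can replace $\gamma$ in (3), over all estimators, is of order $\sqrt G\,(k/L)^2$.*

**Remark 1.** The first term is the cost of the common structure, and it is divided among all groups. The second term stays of order $\sqrt{k/m}$ for all $G\le e^k$. Reducing it by a large factor $A$ takes $\exp(\Theta(kA^{2/3}))$ groups.

**Corollary 3.** *For $k_0\le k$ and fixed $\lambda$, the error $\mathcal R$ equals $(k+\log(1/\rho))^2/(\sqrt m\,L^{3/2})$ up to a factor $O(\log^2(eL/k))$. The factor is $O(1)$ if $\log G=O(k)$ or $\rho\le(k/L)^k$.*

*Proof.* Put $k'=k+\log(1/\rho)\ge3$ and $x=\log(\rho G)\ge0$. Then
$$k'^2/L^{3/2}=\sqrt{k'}\,(1+x/k')^{-3/2}\ge\sqrt k\,e^{-x/2}.$$
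So the second term dominates on both sides of (2). It remains to compare $\bar k$ with $k'$. ∎

**Example 1** (One incoherent group). A notable feature of DASHIN is that one incoherent group suffices. For $\rho=1/G$ and $k_0\le k$, the bound (3) is $G^{5/2}\sqrt{L/m}$, whereas $\mathcal R\asymp\sqrt{L/m}$.

## III. General Lower Bound

**Theorem 4.** *The lower bound in (2) holds whenever $m\ge2L$ and $n\ge k_0$. The term $k^2/(\sqrt m\,L^{3/2})$ is needed even when $\mathcal K_0$ is a symmetric segment, $\mathcal K_1=\dots=\mathcal K_G$ is a symmetric polytope, every $\beta_g^*$ is a vertex, and every group is incoherent.*

**Remark 2.** In that instance $f_g$ can be taken to be the atomic norm whose unit ball is $\mathcal K_g$, defined on the span of $\mathcal K_g$. Then $f_g(\beta_g^*)=1$ always, so the bound applies to estimators that know these values exactly, as in [1].

### A. Proof of Theorem 4

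We give three instances, one for each of $k$, $\log(1/\rho)$ and $k_0$. The largest of the three bounds implies the theorem. Put $\ell=\lceil L\rceil$ and $R=\frac1{15}\sqrt{\ell/m}$.

#### 1) Reduction to Moment Matching

**Lemma 5.** *Let $p\le k$. Consider two priors on $\beta^*$, each giving probability at least $0.95$ to $\Theta$. Suppose that under them:*

- *$\beta_0^*$ takes two fixed values at distance $2\epsilon$;*
- *the sums $\beta_0^*+\beta_g^*$ are i.i.d. with laws $\mu_+$ and $\mu_-$ on $R\mathbb B$;*
- *$\mu_+$ and $\mu_-$ have equal moments up to degree $\ell$.*

*Then $\mathcal R\ge\epsilon$.*

*Proof.* We have $\|X_g\|_{\rm op}\le3\sqrt m$ except with probability $e^{-m/2}$. Fix such an $X_g$. Let $p_\pm$ be the two densities of $y_g$, let $\phi$ be the standard Gaussian density, and put $\nu=\mu_+-\mu_-$. Expanding the exponential gives
$$\int\frac{(p_+-p_-)^2}{\phi}=\iint e^{\langle X_g\theta,X_g\theta'\rangle}\,d\nu(\theta)\,d\nu(\theta')\le4\sum_{i>\ell}\frac{(\ell/25)^i}{i!}\le4\sum_{i>\ell}e^{-2i}.$$
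By Cauchy–Schwarz, $p_+$ and $p_-$ are within $e^{-\ell}$ in total variation. So the laws of the full data are within $G(e^{-\ell}+e^{-m/2})\le2e^{-k}<0.1$.

An estimator with error less than $\epsilon$ with probability $3/4$ on $\Theta$ would give a test between the priors with both error probabilities at most $0.3$. This is impossible. ∎

#### 2) The Polytope

Put $s=k-2$ and $\Delta=s/(6(\ell+s))\ge k/(36L)$. Choose a maximal set $\mathcal U\subset\mathbb S^{s}\subset\mathbb R^{k-1}$ such that the $2|\mathcal U|$ points $\pm u$ are pairwise at distance at least $\Delta$.

A cap of angular radius $\vartheta\le\pi/2$ has area proportional to $\int_0^{\sin\vartheta}x^{s-1}(1-x^2)^{-1/2}dx$. Its normalized measure is therefore at most $\frac12\sin^s\vartheta$. The caps of chordal radius $\Delta$ around the points $\pm u$ cover the sphere, so
$$|\mathcal U|\ge\Delta^{-s}>2\Big(\frac{e(\ell+s)}{s}\Big)^s\ge2\binom{\ell+s}{s}.$$
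The last number bounds the dimension of the space of polynomials of degree at most $\ell$ on $\mathbb S^s$. Hence some nonzero signed measure on $\mathcal U$ annihilates this space. Its normalized positive and negative parts $\nu_\pm$ have disjoint supports $\mathcal U_\pm$ and equal moments up to degree $\ell$.

Let $p=k$ and $\epsilon=R\Delta^2/4$. Define $\mathcal K_0=\{0\}\times[-\epsilon,\epsilon]$. For $g\ge1$, let $\mathcal K_g$ be the convex hull of the points
$$(Ru,-\epsilon)\quad(u\in\mathcal U_+),\qquad(Ru,\epsilon)\quad(u\in\mathcal U_-)$$
and their negatives. Under the prior with sign $\pm$, set $\beta_0^*=(0,\pm\epsilon)$ and $\beta_g^*=(Ru_g,\mp\epsilon)$, with independent $u_g\sim\nu_\pm$. Then $\beta_0^*+\beta_g^*=(Ru_g,0)$, so the moments match. Also $\operatorname{sd}(\mathcal C_0)\le1$ and $\operatorname{sd}(\mathcal C_g)\le k$.

It remains to check DASHIN. Let $(\delta',x)$ be any other generating point minus $\beta_g^*$. Then $\delta'=R(u'-u_g)$ for a unit vector $u'$ with $\|u'-u_g\|\ge\Delta$, and so
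$$|x|\le2\epsilon=R\Delta^2/2\le-\langle u_g,\delta'\rangle.$$
This shows that $\beta_g^*$ is a vertex. The inequality $|x|\le-\langle u_g,\delta'\rangle$ defines a closed convex cone, so it holds on all of $\mathcal C_g$. Thus $\mathcal C_g$ makes an angle of at least $\pi/4$ with the line containing $\mathcal C_0$, and
$$\|\delta_0+\delta_g\|^2\ge(1-2^{-1/2})(\|\delta_0\|^2+\|\delta_g\|^2)\ge\tfrac19(\|\delta_0\|+\|\delta_g\|)^2.$$
Every group is incoherent, and Lemma 5 gives $\mathcal R\ge\epsilon\ge ck^2/(\sqrt m\,L^{3/2})$.

#### 3) Few Incoherent Groups

We may assume $\rho\le10^{-4}$, since otherwise $\log(1/\rho)\le4k$. Put $\eta=\log^2(1/\rho)/(32\ell^2)\le1$.

Lagrange interpolation at the extrema of the Chebyshev polynomial $T_\ell$ gives a signed measure $\nu$ on $[-1,1]$ with $Q(1+\eta)=\int Q\,d\nu$ for every polynomial $Q$ of degree at most $\ell$. Its weights alternate in sign, so its total variation is
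$$T_\ell(1+\eta)\le e^{\ell\sqrt{2\eta}}=\rho^{-1/4}.$$
Subtract $\nu$ from the unit mass at $1+\eta$, and then subtract the reflection of the result about 0. This measure annihilates polynomials of degree at most $\ell$. Its positive and negative parts each have mass at most $1+\rho^{-1/4}\le\rho^{-1/2}$. Normalize them to get $\nu_\pm$. Then $\nu_\pm$ is supported on $[-1,1]\cup\{\pm(1+\eta)\}$ and has mass at least $\sqrt\rho$ at $\pm(1+\eta)$.

Let $p=1$, $\epsilon=R\eta/4$, $\mathcal K_0=[-\epsilon,\epsilon]$ and $\mathcal K_g=[-R/2-\epsilon,R/2+\epsilon]$. Set $\beta_0^*=\pm\epsilon$ and $\beta_g^*=Ru_g/2\mp\epsilon\in\mathcal K_g$, with independent $u_g\sim\nu_\pm$.

If $u_g=\pm(1+\eta)$, then $\mathcal C_0$ and $\mathcal C_g$ are the same half-line, so $g$ is incoherent. The number of such groups is binomial with mean at least $\sqrt\rho\,G\ge100\rho G\ge100$. By Chebyshev's inequality it is at least $\rho G$ with probability at least $0.96$. Lemma 5 gives $\mathcal R\ge c\log^2(1/\rho)/(\sqrt m\,L^{3/2})$.

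#### 4) The Pooled Term

Take $\mathcal K_0=\mathbb R^{k_0}$, $\mathcal K_g=\{0\}$ and the prior $\beta_0^*\sim N(0,I/n)$. With probability at least $0.9$, the stacked design has operator norm at most $3\sqrt n$. The posterior is then Gaussian with covariance at least $I/(10n)$. It gives any ball of radius $c\sqrt{k_0/n}$ mass at most $\mathbb P(\chi^2_{k_0}\le10c^2k_0)$, which is at most $1/2$ for small $c$. Hence $\mathcal R\ge c\sqrt{k_0/n}$. ∎

## IV. A Geometric Doubling Property

A wrong value of $\beta_0$ pushes every incoherent group outside its constraint set. We will detect this by looking along directions in which the group lies near the edge of that set. For a compact convex $\mathcal K\subset\mathbb R^m$, define the support function and the *depth* of $x\in\mathcal K$ in direction $a$ by
$$h_{\mathcal K}(a)=\max_{y\in\mathcal K}\langle a,y\rangle,\qquad D_a(x)=h_{\mathcal K}(a)-\langle a,x\rangle\ge0.$$
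The point $x$ is unknown, so one distribution of directions must serve all admissible points at once.

**Theorem 6.** *Let $\mathcal K\subset\mathbb R^m$ be compact and convex, $v$ a unit vector, $t>0$, $\kappa\ge1$ and $\alpha\in(0,1]$. Put $H=20e^{1152/\alpha^2}$. There is a measure $\pi$ of mass at most 1 on $\{a\in\mathbb B:\langle a,v\rangle\ge\alpha/4\}$ with the following property. For every $x\in\mathcal K$ such that*
$$\operatorname{sd}(T_{\mathcal K}(x))\le\kappa\qquad\text{and}\qquad\operatorname{dist}(v,T_{\mathcal K}(x))\ge\alpha,$$
*the function $V(s)=\pi\{a:D_a(x)\le st\}$ satisfies*
$$V(s)\le(Hs)^\kappa V(1)\quad(s\ge1),\qquad V(1)\ge\big[H(1+\operatorname{diam}(\mathcal K)/t)\big]^{-\kappa}. \tag{4}$$

### A. Proof of Theorem 6

We first show that a Gaussian direction has the required doubling exponent. Its length is about $\sqrt m$, which would amplify the noise too much. We then replace it by a vector of length $O(\sqrt\kappa/\alpha)$ that gives comparable depths to all points.

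#### 1) Doubling for Gaussian Directions

**Lemma 7.** *Let $\mathcal C\subset\mathbb R^m$ be a closed convex cone with $\operatorname{sd}(\mathcal C)\le\kappa$, where $\kappa>0$. Let $\mathcal A$ be a Borel set with $\mathcal A+\mathcal C^\circ\subset\mathcal A$ and $\Gamma(\mathcal A)>0$.*

1. *For all $s\ge1$, we have $\Gamma(s\mathcal A)\le s^\kappa\Gamma(\mathcal A)$.*
2. *If $\mathcal A$ is convex and contains 0, then $\bar z=\mathbb E[z\mid z\in\mathcal A]$ satisfies $\|\bar z\|\le2\sqrt\kappa$.*

*Proof.* Let $f\ge0$ be bounded and measurable, with $f(z+\nu)\ge f(z)$ for all $\nu\in\mathcal C^\circ$. We claim that for every $\xi\in\mathbb R^m$,
$$\mathbb E\big[f(z)(\|z\|^2-m+\langle\xi,z\rangle)\big]\ge-(\sqrt\kappa+\|\xi\|/2)^2\,\mathbb Ef(z). \tag{5}$$
By convolving with a narrow Gaussian and passing to the limit, we may assume that $f$ is smooth with bounded gradient.

Let $z'$ be an independent copy of $z$, and put $u=\Pi_{\mathcal C}(z+z'+\xi)$. By Gaussian integration by parts, the left side of (5) equals $\mathbb E\langle\nabla f(z),z+z'+\xi\rangle$. Since $z+z'+\xi-u\in\mathcal C^\circ$, this is at least $\mathbb E\langle\nabla f(z),u\rangle$.

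Conditionally on $z+z'$, the vector $u$ is fixed and $z$ is Gaussian with mean $(z+z')/2$ and covariance $I/2$. A second integration by parts gives
$$\mathbb E\langle\nabla f(z),u\rangle=\mathbb E\big[f(z)\langle u,z-z'\rangle\big].$$
By (P1),
$$\langle u,z-z'\rangle=\|u\|^2-\langle u,2z'+\xi\rangle\ge\|u\|^2-2\|u\|\big(\|\Pi_{\mathcal C}z'\|+\|\xi\|/2\big)\ge-\big(\|\Pi_{\mathcal C}z'\|+\|\xi\|/2\big)^2.$$
The last expression is independent of $z$, and (5) follows.

Differentiating $\Gamma(s\mathcal A)=\int_{\mathcal A}s^m\phi(sx)\,dx$ gives
$$s\,\frac{d}{ds}\Gamma(s\mathcal A)=\mathbb E\big[\mathbf 1_{s\mathcal A}(z)(m-\|z\|^2)\big].$$
By (5) with $\xi=0$, this is at most $\kappa\Gamma(s\mathcal A)$. Integrating proves part 1.

In part 2, $\Gamma(s\mathcal A)$ is nondecreasing in $s$, so $\mathbb E[\mathbf 1_{\mathcal A}(z)(\|z\|^2-m)]\le0$. Then (5) gives $\langle\xi,\bar z\rangle\ge-(\sqrt\kappa+\|\xi\|/2)^2$. If $\bar z\ne0$, take $\xi=-2\sqrt\kappa\,\bar z/\|\bar z\|$. ∎

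#### 2) Shortening the Directions

Put $M=24\sqrt\kappa/\alpha$ and $t'=Mt/2$. Call $a$ a *proxy* for $z$ if $\|a\|\le2M$, $\langle a,v\rangle\ge\alpha M/2$, and
$$D_a(y)\le D_z(y)+2t',\qquad D_z(y)\le2D_a(y)+2t'\qquad\text{for all }y\in\mathcal K. \tag{6}$$
These conditions are closed. When $z$ has a proxy, let $\hat a(z)$ be the lexicographically smallest one. Define $\pi$ as the image under $z\mapsto\hat a(z)/(2M)$ of $\Gamma$, restricted to the vectors that have a proxy. This measure has the required support and does not depend on $x$.

Now fix $x$ as in the theorem, and put
$$\mathcal C=T_{\mathcal K}(x),\qquad\mathcal A=\{z:D_z(x)\le t'\},\qquad a^*=\frac{\Pi_{\mathcal C^\circ}v}{\|\Pi_{\mathcal C^\circ}v\|}.$$
By (P1), $\langle a^*,v\rangle=\operatorname{dist}(v,\mathcal C)\ge\alpha$. The map $z\mapsto D_z(x)$ is sublinear and vanishes on $\mathcal C^\circ$, so both parts of Lemma 7 apply to $\mathcal A$.

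By (P5) and part 2 of the lemma, $\|\Pi_{-\mathcal C}z\|$ and $|\langle z,a^*\rangle|$ each have mean at most $3\sqrt\kappa$ given $z\in\mathcal A$. Let $\mathcal E$ be the subset of $\mathcal A$ where both are at most $12\sqrt\kappa=\alpha M/2$. Markov's inequality gives $\Gamma(\mathcal E)\ge\Gamma(\mathcal A)/2$. Define
$$a(z)=\Pi_{-\mathcal C}z+Ma^*,\qquad\Phi(z)=z+a(z).$$

We show that $a=a(z)$ is a proxy for $z'=\Phi(z)$ whenever $z\in\mathcal E$. Clearly $\|a\|\le3M/2$ and $\langle a,v\rangle\ge\alpha M/2$. By (P1), $a-z\in\mathcal C^\circ$. Hence $D_a(x)\le t'$ and $D_{z'}(x)\le2t'$, and for $y\in\mathcal K$,
$$-t'\le\langle z,x-y\rangle\le\langle a,x-y\rangle.$$
It follows that
$$D_a(y)\le t'+\langle a,x-y\rangle\le2t'+\langle z',x-y\rangle\le2t'+D_{z'}(y),$$
$$D_{z'}(y)\le2t'+2\langle a,x-y\rangle\le2t'+2D_a(y),$$
which is (6).

#### 3) Completing the Proof

Every $z'\in\Phi(\mathcal E)$ has a proxy. By (6), the selected one satisfies $D_{\hat a(z')}(x)\le4t'=2Mt$. Therefore $V(1)\ge\Gamma(\Phi(\mathcal E))$.

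Projections are monotone, so $\|\Phi(z)-\Phi(\tilde z)\|\ge\|z-\tilde z\|$. Thus the Lipschitz map $\Phi$ is injective, and its Jacobian is at least 1 almost everywhere. For $z\in\mathcal E$,
$$\|\Phi(z)\|^2-\|z\|^2=2\|\Pi_{-\mathcal C}z\|^2+2M\langle z,a^*\rangle+\|a(z)\|^2\le4M^2.$$
A change of variables now gives
$$V(1)\ge\tfrac12e^{-2M^2}\Gamma(\mathcal A). \tag{7}$$

Conversely, suppose $D_{\hat a(z)}(x)\le2Mst=4st'$ with $s\ge1$. Then (6) gives $z\in10s\mathcal A$. So $V(s)\le(10s)^\kappa\Gamma(\mathcal A)$ by Lemma 7, and (7) yields the first part of (4).

Finally, $D_z(x)\le\operatorname{diam}(\mathcal K)\|\Pi_{\mathcal C}z\|$ and $t'\ge12\sqrt\kappa\,t$. Markov's inequality gives $\Gamma(s\mathcal A)\ge1/2$ for $s=1+\operatorname{diam}(\mathcal K)/t$. Lemma 7 and (7) yield the second part. ∎

## V. Estimation Algorithm

We split each group into four equal blocks and use a fresh block in each step below. In this section $m$ denotes the block size and $n=mG$, which affects only constants.

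1. Compute a pilot estimate of $\beta_0^*$.
2. Use it to confine every parameter to a small ball.
3. Produce a short list of candidates, one of which is very close to $\beta_0^*$.
4. Select a candidate by pairwise tests.

All choices are made measurably. If a step has no solution, the output is arbitrary.

**Theorem 8.** *Under the assumptions of Theorem 1, for all sets $\mathcal K_g$ and all $\beta^*\in\Theta$, the error of this estimator is at most the right side of (2) with probability at least $3/4$.*

### A. Localization

Put $q=\lceil\rho G\rceil$ and $\tau=C\sqrt{m(L+k_0/q)}$. In Step 1, choose any $(b_0,\dots,b_G)\in\prod_g\mathcal K_g$ whose residuals $\hat w_g=y_g-X_g(b_0+b_g)$ satisfy
$$\big\|\Pi_{T_{\mathcal K_g}(b_g)}X_g^T\hat w_g\big\|\le\tau,\qquad\Big\|\Pi_{T_{\mathcal K_0}(b_0)}\sum_{g\in\mathcal J}X_g^T\hat w_g\Big\|\le q\tau \tag{8}$$
for all $g\ge1$ and all sets $\mathcal J$ of $q$ groups. Set $\tilde\beta_0=b_0$. In Step 2, let $\tilde\beta_g$ minimize $\|y_g-X_g(\tilde\beta_0+b)\|$ over $b\in\mathcal K_g$.

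**Lemma 9.** *With probability at least $0.95$,*
$$\max_{0\le g\le G}\|\tilde\beta_g-\beta_g^*\|\le r:=C_\lambda\Big(\sqrt{L/m}+\sqrt{k_0/(\rho n)}\Big).$$

*Proof.* Except with probability $Ge^{-m/2}$, all $\|w_g\|\le2\sqrt m$. Given the noise, $\sum_{\mathcal J}X_g^Tw_g$ is Gaussian with covariance $\sum_{\mathcal J}\|w_g\|^2I$. By (P2) and a union bound over the $G$ groups and at most $G^q$ sets, $\beta^*$ satisfies (8) with probability at least $0.99$.

Fix $\mathcal J\subset\mathcal I$ of size $q$. For $\delta\in\prod_g\mathcal C_g$, put
$$\Sigma(\delta)=\sum_{g\in\mathcal J}(\|\delta_0\|+\|\delta_g\|),\qquad Z(\delta)=\sum_{g\in\mathcal J}\|X_g(\delta_0+\delta_g)\|_1.$$
DASHIN gives $\mathbb EZ\ge\sqrt{2/\pi}\,\lambda m\Sigma$. Symmetrization and the contraction principle [19] give, with independent $z_g\sim\Gamma$,
$$\mathbb E\sup_{\Sigma\le1}(\mathbb EZ-Z)\le2\sqrt m\;\mathbb E\Big[\frac1q\Big\|\Pi_{\mathcal C_0}\sum_{g\in\mathcal J}z_g\Big\|+\max_{g\in\mathcal J}\|\Pi_{\mathcal C_g}z_g\|\Big]\le C\sqrt{m(k_0/q+L)}.$$
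By Markov's inequality and the sample size assumptions, $Z\ge\lambda m\Sigma/2$ for all $\delta$ with probability at least $0.99$.

Now take $\delta_g=b_g-\beta_g^*$, so that $\delta_g\in\mathcal C_g$ and $-\delta_g\in T_{\mathcal K_g}(b_g)$. Using (8) at both $\beta^*$ and $b$,
$$\frac{\lambda^2m\Sigma^2}{4q}\le\sum_{g\in\mathcal J}\|X_g(\delta_0+\delta_g)\|^2=\sum_{g\in\mathcal J}\langle w_g-\hat w_g,X_g(\delta_0+\delta_g)\rangle\le2\tau\Sigma.$$
Hence $\|\delta_0\|\le\Sigma/q\le8\tau/(\lambda^2m)$.

On the second block, (P2) and (P3) show that the following hold for all $g$ with probability at least $0.98$:
$$\|X_gu\|\ge\tfrac12\sqrt m\|u\|\ \text{ on }\mathcal C_g,\qquad\|X_g\delta_0\|\le2\sqrt m\|\delta_0\|,\qquad\|\Pi_{\mathcal C_g}X_g^Tw_g\|\le\tau.$$
For $u=\tilde\beta_g-\beta_g^*$, optimality gives $\|X_gu\|^2\le2\|X_g\delta_0\|\|X_gu\|+2\tau\|u\|$. Therefore $\|u\|\le8\|\delta_0\|+8\tau/m$. ∎

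From now on we condition on the first two blocks and assume this event. The sample size assumptions allow us to take $r\le1$. The known sets $\mathcal K_g'=\mathcal K_g\cap(\tilde\beta_g+r\mathbb B)$ satisfy
$$0\in\mathcal K_g'-\beta_g^*\subset\mathcal C_g\cap2r\mathbb B. \tag{9}$$

### B. A Short List of Candidates

A net of $\mathcal K_0'$ would be too large when $k_0$ is large. We instead take one pooled gradient step and cover the possible values of its bias. Put
$$\hat\theta=\tilde\beta_0+\frac1n\sum_{g=1}^GX_g^T\big(y_g-X_g(\tilde\beta_0+\tilde\beta_g)\big),\qquad\mathcal W=\frac1G\sum_{g=1}^G(\mathcal K_g'-\tilde\beta_g).$$
Given $\epsilon\ge\sqrt{k_0/n}$, let $\mathcal L$ consist of the points $\Pi_{\mathcal K_0'}(\hat\theta-\nu)$, where $\nu$ runs over a smallest $\epsilon$-net of $\mathcal W$.

**Lemma 10.** *We have $\log|\mathcal L|\le Ckr^2/\epsilon^2$. With probability at least $0.95$, some $b^*\in\mathcal L$ satisfies $\|b^*-\beta_0^*\|\le C\epsilon$.*

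*Proof.* By (9), $\omega(\mathcal W)\le2r\sqrt k$, so (P4) bounds the size.

Put $\xi=\hat\theta-\mathbb E\hat\theta$. The bias $\mathbb E\hat\theta-\beta_0^*=G^{-1}\sum_{g\ge1}(\beta_g^*-\tilde\beta_g)$ belongs to $\mathcal W$. If $b=\Pi_{\mathcal K_0'}(\beta_0^*+u)$, then $\|b-\beta_0^*\|^2\le\langle u,b-\beta_0^*\rangle$, so $\|b-\beta_0^*\|\le\|\Pi_{\mathcal C_0}u\|$. The net point nearest to the bias thus gives error at most $\epsilon+\|\Pi_{\mathcal C_0}\xi\|$.

The vector $n\xi$ is a sum of $n$ independent terms $x\eta-u_g$. Here $x$ is a row of $X_g$, the vector $u_g=\beta_0^*+\beta_g^*-\tilde\beta_0-\tilde\beta_g$ has norm at most 2, and $\eta=\langle x,u_g\rangle+w$. Obtain $x'$ from $x$ by resampling its component along $u_g$. Then $x'$ is standard Gaussian and independent of $\eta$, so
$$\mathbb E\Big\|\Pi_{\mathcal C_0}\sum x'\eta\Big\|\le\sqrt{5nk_0}.$$
The remainders $(x-x')\eta-u_g$ are independent and centered, with bounded expected squared norm. Hence $\mathbb E\|\Pi_{\mathcal C_0}\xi\|\le C\sqrt{k_0/n}$, and Markov's inequality finishes the proof. ∎

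### C. Detecting Small Depth

The next lemma gives a function that is positive at small depth, nonpositive and rapidly decaying at larger depth, and estimable without bias.

**Lemma 11.** *Let $j\ge1$ and $d\ge4$ be integers, $\Lambda\ge\sqrt{jd}$, and $t=\Lambda/(3j^2)$. There is a function $P:\mathbb R\to\mathbb R$ such that:*

1. *$P\ge1$ on $[0,3t]$.*
2. *For $u\in[0,\Lambda]$, we have $P(u)\ge0$ if $u\le27t$, $P(u)\le0$ if $u\ge54t$, and always $P(u)\ge-\max\{9,u/(6t)\}^{1-d/2}$.*
3. *For each $\sigma\in[0,1]$ there is a function $P_\sigma$ with $|P_\sigma|\le e^{5jd}$ and $\mathbb EP_\sigma(u+\sigma z)=P(u)$ for all $u$, where $z\sim N(0,1)$.*

*Proof.* The Fejér kernel defines a polynomial $F$ of degree $j-1$ through
$$F(\sin^2\vartheta)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^2.$$
On $[0,1]$ we have $0\le F(x)\le\min\{1,1/(j^2x)\}$, and $F(x)\ge4/\pi^2>1/3$ when $j^2x\le1$. Put
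$$s=j^2\sin(u/\Lambda),\qquad P(u)=\tfrac18(9-s)\big(3F(s/j^2)\big)^d.$$
For $u\in[0,\Lambda]$ we have $u/(6t)\le s\le u/(3t)$. In this range $P\ge1$ if $s\le1$, and $P\ge0$ if $s\le9$. If $s\ge9$, then $0\ge P\ge-s(3/s)^d\ge-s^{1-d/2}$. This proves parts 1 and 2.

The function $P$ is a trigonometric polynomial in $u/\Lambda$ of degree at most $N=jd$. The extremal property of Chebyshev polynomials gives $|F|\le T_{j-1}(3)\le6^{j-1}$ on $[-1,1]$. So $P$ and its Fourier coefficients are bounded by $2N^26^N$. Obtain $P_\sigma$ by multiplying the coefficient of frequency $l$ by $e^{l^2\sigma^2/(2\Lambda^2)}\le e^{N/2}$. Then $P_\sigma$ is unbiased, and $|P_\sigma|\le(2N+1)\,2N^26^Ne^{N/2}\le e^{5N}$. ∎

### D. Proof of Theorem 8

#### 1) Choice of Parameters

Let $C_1$ and $C_2$ be large constants depending only on $\lambda$. Put
$$d=\lceil C_2\bar k\rceil,\qquad\epsilon=\sqrt{\frac{k_0}{\rho n}}+\frac{d^2}{\sqrt m\,L^{3/2}},\qquad\epsilon_0=\sqrt{\frac Lm}.$$
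It suffices to reach error $C_\lambda\epsilon$. If $\epsilon\ge10^{-4}\epsilon_0$, output $\tilde\beta_0$ and apply Lemma 9. Otherwise $r\le C_\lambda\epsilon_0$, and we set
$$j=\Big\lfloor\tfrac1{100}\sqrt{\epsilon_0/\epsilon}\Big\rfloor\ge1,\qquad\Lambda=C_1\sqrt L,\qquad t=\frac{\Lambda}{3j^2},\qquad\Delta=\frac{4000\,t}{\lambda\sqrt m}.$$
Then $jd\le L/100$. In particular $k\le L/100$, so $G\ge e^{0.99L}$. Also $t\asymp C_1\sqrt m\,\epsilon$, so $\Delta\le C_\lambda\epsilon$.

Condition on the third block and assume the event of Lemma 10. For $C_1$ large,
$$\Lambda\ge12\sqrt m\,r,\qquad2\sqrt m\,\|b^*-\beta_0^*\|\le t. \tag{10}$$

We use Theorem 6 with $\kappa=16k$ and $\alpha=\lambda/8$. Put $p_0=\frac12(4Hj^2)^{-\kappa}$ and $\zeta=\rho p_0/4$. For $C_2$ large,
$$\sum_{i\ge2}2^{i(1-d/2)}(12H2^i)^\kappa\le\tfrac12,\qquad\zeta\ge e^{-jd}\ge e^{-L/100}. \tag{11}$$
Since $j\le L/k$, the definition of $\bar k$ also gives
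$$9^{1-d/2}\le\zeta\qquad\text{if }\rho<1. \tag{12}$$

#### 2) The Tests

Consider an ordered pair $b,b'\in\mathcal L$ with $\|b-b'\|\ge\Delta$. On the fourth block, let $\pi_g$ be the measure of Theorem 6 for the set $X_g\mathcal K_g'$ and the unit vector along $v_g=X_g(b'-b)$. Define
$$S_g=\int P_{\|a\|}\Big(h_{X_g\mathcal K_g'}(a)+t-\langle a,y_g-X_gb'\rangle\Big)\,d\pi_g(a),\qquad S=\frac1G\sum_{g=1}^GS_g.$$
Say that $b'$ *beats* $b$ if $S\ge3\zeta/2$. Pairs closer than $\Delta$ are not compared. The estimator outputs any unbeaten candidate.

The $S_g$ are independent and bounded in absolute value by $B=e^{L/20}$. With $x_g=X_g\beta_g^*$, Lemma 11 gives
$$\mathbb E[S_g\mid X_g]=\int P(U_a)\,d\pi_g(a),\qquad U_a=D_a(x_g)+t+\langle a,X_g(b'-\beta_0^*)\rangle. \tag{13}$$

#### 3) Regular Designs

For a fixed pair $(b,b')$, call $X_g$ *regular* if the following hold.

- (a) $\frac12\sqrt m\|u\|\le\|X_gu\|\le2\sqrt m\|u\|$ for all $u\in\mathcal C_g\cup\{b-b',\,b-\beta_0^*,\,b'-\beta_0^*\}$.
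- (b) If $g\in\mathcal I$, then $\|X_g(u+b-\beta_0^*)\|\ge\frac\lambda2\sqrt m\|b-\beta_0^*\|$ for all $u\in\mathcal C_g$.
- (c) $\operatorname{sd}(X_g\mathcal C_g)\le16k$.

Each $X_g$ is regular with probability at least $1-Ce^{-c\lambda^2m}\ge1-e^{-L}$, as we now check. Condition (a) follows from (P3), and it implies that $X_g\mathcal C_g$ is closed.

For (b), put $\delta_0=b-\beta_0^*\in\mathcal C_0$. Apply (P3) to the sum of $\mathcal C_g\cap\mathbb B$ and the unit segment along $\delta_0$. This gives
$$\|X_g(u+\delta_0)\|\ge\sqrt m\|u+\delta_0\|-\tfrac\lambda2\sqrt m\max\{\|u\|,\|\delta_0\|\},$$
and DASHIN yields (b).

For (c), the function $X\mapsto(\mathbb E_z\|\Pi_{\mathcal C_g}X^Tz\|^2)^{1/2}$ is 1-Lipschitz in Frobenius norm and has mean at most $\sqrt{mk}$. By (P2) it is at most $2\sqrt{mk}$ except with probability $e^{-mk/2}$. Under (a), (P1) gives $\|\Pi_{X_g\mathcal C_g}z\|\le2\|\Pi_{\mathcal C_g}X_g^Tz\|/\sqrt m$, and (c) follows.

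For a regular design, (9) and (10) give $\operatorname{diam}(X_g\mathcal K_g')\le8\sqrt m\,r\le\Lambda$ and $U_a\le8\sqrt m\,r+t\le\Lambda$. Irregular designs change the expectation bounds below by at most $2Be^{-L}\le\zeta/2$.

#### 4) The Case $b=b^*$

For a regular design, (10) gives $\|X_g(b^*-\beta_0^*)\|\le t$. On the support of $\pi_g$ we therefore have
$$U_a\ge\langle a,v_g\rangle\ge\frac\lambda{32}\cdot\frac{\sqrt m\,\Delta}{2}\ge54t.$$
So (13) is nonpositive for every regular $X_g$. Hence $\mathbb ES\le\zeta/2$.

#### 5) The Case $b'=b^*$

For a regular design, $D_a(x_g)\le U_a\le D_a(x_g)+2t$. Let $g\in\mathcal I$. For every $u\in\mathcal C_g$, condition (b) and (10) give
$$\|X_gu-v_g\|\ge\tfrac\lambda2\sqrt m\|b-\beta_0^*\|-t\ge\tfrac\lambda4\sqrt m\|b-b^*\|\ge\tfrac\lambda8\|v_g\|.$$
The tangent cone of $X_g\mathcal K_g'$ at $x_g$ lies in $X_g\mathcal C_g$. Together with (c), this shows that (4) holds at $x_g$.

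Split the integral (13) according to depth. By Lemma 11:

- $P(U_a)\ge1$ when $D_a(x_g)\le t$;
- $P(U_a)\ge0$ when $D_a(x_g)\le24t$;
- $P(U_a)\ge-2^{i(1-d/2)}$ when $6t\,2^i<D_a(x_g)\le12t\,2^i$, for $i\ge2$.

By (4) and (11),
$$\mathbb E[S_g\mid X_g]\ge V(1)-\sum_{i\ge2}2^{i(1-d/2)}V(12\cdot2^i)\ge\tfrac12V(1)\ge p_0.$$

Groups outside $\mathcal I$ exist only when $\rho<1$. For them, Lemma 11 and (12) give $\mathbb E[S_g\mid X_g]\ge-\zeta$ on regular designs. Hence $\mathbb ES\ge\rho p_0-\zeta-\zeta/2=5\zeta/2$.

#### 6) Completing the Proof

In both cases $\mathbb ES$ is at distance at least $\zeta$ from the threshold. By Hoeffding's inequality, each test involving $b^*$ errs with probability at most
$$\exp\big(-G\zeta^2/(2B^2)\big)\le\exp\big(-\tfrac12e^{0.87L}\big).$$
There are at most $2|\mathcal L|$ such tests. Lemma 10 gives $\log|\mathcal L|\le C_\lambda k(L/d)^4\le C_\lambda L^4$, with a constant that does not depend on $C_2$. Since $L\ge100d\ge C_2$, all these tests are correct with probability at least $0.95$ once $C_2$ is large.

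In that event $b^*$ is unbeaten, and it beats every candidate at distance at least $\Delta$ from it. The output is therefore within $\Delta+C\epsilon\le C_\lambda\epsilon$ of $\beta_0^*$. The total failure probability is at most $0.15$. ∎

## VI. Conclusion

When every group is incoherent, we have found the minimax error of the common parameter up to a factor depending only on $\lambda$. Pooling divides the cost of the common structure among all groups. In the worst case, it reduces the cost of the individual structures only by the factor $(1+k^{-1}\log G)^{3/2}$. A guarantee of order $1/\sqrt n$ that is uniform in $G$ therefore needs assumptions beyond Gaussian widths and DASHIN. Particular structures may of course allow faster rates.

For $\rho<1$, our bounds differ by at most $O(\log^2(eL/k))$ in the second term and by $\rho^{-1/2}$ in the first. We have not optimized the dependence on $\lambda$. The estimator uses the Gaussian law of the noise, and we do not claim that it runs in polynomial time.
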